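# Decay and bandwidth of proper delay states in many-channel chaotic scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvectors of the Wigner–Smith matrix are defined at a single energy. We ask how the waves they excite respond to a detuning, and how they decay once the source is switched off. We treat the Gaussian orthogonal and unitary ensembles in the limit of many channels and many more levels, with arbitrary transmission coefficients bounded away from zero. For all but a vanishing fraction of the eigenvectors, we prove that the response and the decay law are deterministic functions of the proper delay time, and we find both in closed form. The limiting response has only two poles, although the resonances overlap strongly. Ideal and weak equivalent channels are worked out in detail.

PACS numbers: 05.45.Mt, 03.65.Nk, 42.25.Dd

&nbsp;

The time a wave spends in a scatterer has been studied since Wigner and Smith [1]. Wavefront shaping has turned it into something an experimenter can choose. Incident waves of definite delay, called principal modes in optics, are used to suppress modal dispersion [2,3] and have been proposed for storing energy in disordered media [4]. Their usefulness depends on what happens when the wave is not strictly monochromatic.

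For $N$ levels coupled to $M$ channels, the scattering matrix is $S(z)=1-iV^\dagger G(z)V$, where $G(z)=(z-\mathcal H)^{-1}$, $\mathcal H=H-\frac i2VV^\dagger$ and $\hbar=1$. The Wigner–Smith matrix at energy $E$ factorizes as [5]

$$Q=-iS^\dagger\,\partial S/\partial E=b^\dagger b,\qquad b=G(E)V. \tag{1}$$

Its eigenvalues are the proper delay times. An eigenvector $u_c$ excites the internal wave $bu_c$, which we call a proper delay state.

The eigenvalues are well understood. Brouwer, Frahm and Beenakker found their joint law at ideal coupling [6]. Sommers, Savin and Sokolov [7] used (1) to obtain their density at any coupling. For many equivalent channels they expressed it through the imaginary part of a root $K$ of a cubic equation. The matrix distribution [8] and Schur moments [9] at nonideal coupling came later; see the review [10]. The bandwidth of the eigenvectors as a function of their delay has been measured and simulated in fibers [3], and the decay of a generic internal state is known [11]. We know of no calculation of either quantity for the proper delay states of a chaotic system, even at ideal coupling.

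In this Letter we show that the complex root $K$ determines the dynamics of these states. The results are the decay law (21), the frequency response (22) and the mean decay time (24). They hold for all but a vanishing fraction of the states, under the following assumptions.

The matrix $H$ belongs to the Gaussian orthogonal or unitary ensemble, with off-diagonal variance $1/N$. The energy $E\in(-2,2)$ is fixed, and $\nu=\pi^{-1}\sqrt{1-E^2/4}$. The matrix $V$ is deterministic, real in the orthogonal case, and $V^\dagger V=2\,\mathrm{diag}(\gamma_a)$, with all $\gamma_a$ in a fixed compact subset of $(0,\infty)$. The transmission coefficients are $T_a=2/(1+g_a)$, where $g_a=(\gamma_a+\gamma_a^{-1})/2\pi\nu$. We let $M\to\infty$ and $M/N\to0$, at any rates, and suppose that the empirical distribution of the $g_a$ converges. A bar denotes the average over its limit.

Times are measured in units of $t_H/M$, where $t_H=2\pi\nu N$, and detunings in units of $\kappa=M/t_H$. Thus $\kappa Qu_c=q_cu_c$ with orthonormal $u_c$, and the Weisskopf width is $\Gamma=\overline T$. Put $D=i(\mathcal H-E)/\kappa$. The object we calculate is

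$$\Phi_c(t,t')=\langle\psi_c(t')|\psi_c(t)\rangle,\qquad \psi_c(t)=e^{-Dt}\psi_c,\qquad \psi_c=\sqrt{\kappa/q_c}\;bu_c. \tag{2}$$

The fraction of the stored norm left a time $t$ after switch-off is $\Phi_c(t,t)$. More generally, a smooth incident pulse $\varphi(t)u_c$ creates the internal wave $\sqrt{q_c}\,[\varphi(t)\psi_c-\int_0^\infty\varphi'(t-\tau)\psi_c(\tau)d\tau]$. Hence $\Phi_c$ gives the stored norm for every pulse shape.

We start from a generating function. For $\mathrm{Re}\,s\ge0$ let $R_+(s)=(s+D)^{-1}=i\kappa G(E+i\kappa s)$ and $R_-(s)=(s+D^\dagger)^{-1}$. Since $i(G-G^\dagger)=GVV^\dagger G^\dagger$ at real energy,

$$A\equiv R_+(0)+R_-(0)=\kappa\,bb^\dagger=\sum_c q_c|\psi_c\rangle\langle\psi_c|. \tag{3}$$

Let $X$ be a fixed finite product, possibly empty, of factors $R_\pm(s)$ with various $s$. With $p_c=1/q_c$, $X_{cc'}=\langle\psi_c|X|\psi_{c'}\rangle$ and $f(y)=A(1-yA)^{-1}$, define

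$$F_X(y)=\frac1M\,\mathrm{tr}\,f(y)X=\frac1M\sum_c\frac{X_{cc}}{p_c-y}. \tag{4}$$

We shall bound the resolvents, find the limit of (4), and then show that the individual elements $X_{cc}$ do not fluctuate. Below, "w.h.p." means with probability tending to one, and $C$ denotes constants independent of $M$ and $N$. By invariance we take $VV^\dagger/2=\hat\gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_M,0,\dots,0)$.

The bounds needed are that, for fixed $s$ and w.h.p.,

$$\|R_\pm(s)\|\le C,\qquad \|R_\pm(s)\|_2^2\le CM,\qquad |\mathrm{tr}\,R_\pm(s)|\le CM, \tag{5}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We use the local semicircle law [12]: if $E'\to E$, $\eta\to0$ and $N\eta\to\infty$, then $N^{-1}\mathrm{tr}(E'+i\eta-H)^{-1}\to E/2-i\pi\nu$ in probability.

The first bound is immediate for $\mathrm{Re}\,s>0$, so let $E'=E+i\kappa s$ be real. Separate the channel sites by writing $H=\begin{pmatrix}H_0&B^\dagger\\B&H_1\end{pmatrix}$; then $\|H_0\|\le1$ w.h.p. Take $\eta=M/16N$. Let $\Pi$ be the spectral projector of $H_1$ on $[E'-\eta,E'+\eta]$, and put

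$$Y=(E'-H_1)^{-1}(1-\Pi),\qquad \ell=\eta\,[(E'-H_1)^2+\eta^2]^{-1}.$$

As functions of $H_1$, these satisfy $\Pi\le2\eta\ell$, $\eta Y^2\le2\ell$ and $|Y-\mathrm{Re}(E'+i\eta-H_1)^{-1}|\le\ell$. The local law gives $|\mathrm{tr}(E'+i\eta-H_1)^{-1}|\le2N$ w.h.p. Hence $\mathrm{rank}\,\Pi\le M/4$, and both $Z=Y$ and $Z=\eta Y^2$ obey

$$|\mathrm{tr}\,Z|\le4N,\qquad \|Z\|\le1/\eta,\qquad \mathrm{tr}\,Z^2\le4N/\eta.$$

The Gaussian matrix $B$ is independent of $H_1$. For a unit vector $u$ and $x\ge1$, Bernstein's inequality bounds the conditional probability of $|u^\dagger B^\dagger ZBu|>4+x$ by $2e^{-Mx/C}$. A union bound over a $1/4$-net of at most $9^{2M}$ vectors [13] then bounds $\|B^\dagger ZB\|$. On the range of $\Pi$, $B^\dagger$ is a Gaussian matrix with $M$ rows and at most $M/4$ columns, so its least singular value is at least $(\frac12-o(1))\sqrt{M/N}$ [13]. Thus, w.h.p. and for all $v$,

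$$\|B^\dagger YB\|\le C,\qquad \|YB\|\le C\eta^{-1/2},\qquad \|B^\dagger\Pi v\|\ge\eta^{1/2}\|\Pi v\|.$$

Let a unit vector $v=(v_0,v_1)$ satisfy $\|(E'-\mathcal H)v\|=\delta\le\eta$. The imaginary part of $v^\dagger(E'-\mathcal H)v$ gives $\|v_0\|\le C\sqrt\delta$, and the first block row then gives $\|B^\dagger v_1\|\le C\sqrt\delta$. The second block row gives $(1-\Pi)v_1=Y(Bv_0+e)$ with $\|e\|\le\delta$. Therefore

$$\|(1-\Pi)v_1\|\le C\sqrt{\delta/\eta},\qquad \|B^\dagger(1-\Pi)v_1\|\le C\sqrt\delta.$$

It follows that $\|\Pi v_1\|\le C\sqrt{\delta/\eta}$ as well. Since $\|v\|=1$, we get $\delta\ge\eta/C$, which is the first bound in (5).

The other two bounds hold at $s_0=\eta/\kappa$ by the local law, because $G(E+i\eta)-(E+i\eta-H)^{-1}$ has rank at most $M$ and norm at most $2/\eta$. The resolvent identity carries them to every $s$.

We also need the channel entries. For $\mathrm{Im}\,z\ge0$, both $G^\dagger\hat\gamma G$ and $G\hat\gamma G^\dagger$ are at most $i(G-G^\dagger)/2$. So for all channel sites $a$ at once, and $R=R_\pm(s)$,

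$$|\langle a|R|a\rangle|\le C\kappa,\qquad \|R|a\rangle\|^2+\|R^\dagger|a\rangle\|^2\le C\kappa. \tag{6}$$

To generate products of resolvents, we extend the doubling of dimension used in [7] to a chain of blocks. Consider

$$\mathbf R=\Big[\Theta\otimes1+\Lambda\otimes\frac{\hat\gamma}{\kappa}+1\otimes\frac{i(H-E)}\kappa\Big]^{-1},\qquad \Sigma^{(N)}=\frac2M\,\mathrm{Tr}\,\mathbf R-\frac{iE}{2\pi\nu}, \tag{7}$$

where $\mathrm{Tr}$ is the partial trace over the $N$ sites. The matrices $\Lambda$ and $\Theta$ have fixed size, $\Lambda$ is block diagonal, and $\Theta$ is block upper bidiagonal. There are three kinds of diagonal block:

- A retarded block has $\Lambda_j=1$, $\Theta_j=s$, and produces $R_+(s)$.
- An advanced block has $\Lambda_j=-1$, $\Theta_j=-s$, and produces $-R_-(s)$.
- A doubled block has $\Lambda_j=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $\Theta_j=\begin{pmatrix}0&-2y\\0&0\end{pmatrix}$. Its $(2,1)$ entry in $\mathbf R$ is $A/2$ at $y=0$, and hence $f(y)/2$ by the resolvent identity.

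The link $\Theta_{j,j+1}$ is $-1$, multiplied on the left by $(1,0)^T$ if block $j$ is doubled and on the right by $(0,1)$ if block $j+1$ is doubled. The corner block of $\mathbf R$ then contains the ordered product of the listed factors.

Take $y$ small but fixed. Every $N\times N$ entry of $\mathbf R$ is a linear combination of single resolvents and of products with a resolvent at each end and a bounded matrix between them. It therefore obeys (5) and the first bound in (6). In particular, $\Sigma^{(N)}$ is bounded w.h.p. We claim that its limit points satisfy

$$\Sigma^2=1,\qquad 2J(\Lambda\Sigma)=[\Sigma,\Theta],\qquad J(k)=\overline{\Big(\frac{k^2-1}{k^2+2gk+1}\Big)}. \tag{8}$$

Equations of this form are known as the saddle-point equations of the sigma model and as Nazarov's circuit theory [14]. Here is a direct derivation.

Let $r_n=\kappa^{-1}\langle n|\mathbf R|n\rangle$. The Schur complement formula reads

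$$\big[\kappa\Theta+\gamma_n\Lambda+i(H_{nn}-E)+\kappa^{-1}h^\dagger\mathbf R^{(n)}h\big]r_n=1.$$

Here $\mathbf R^{(n)}$ is built with site $n$ deleted, and the deleted column $h$ of $H$ is independent of it. The bounds (5) apply to $\mathbf R^{(n)}$, uniformly in $n$, so the quadratic form has conditional variance $O(1/M)$. The difference $\mathbf R-\mathbf R^{(n)}$ has bounded rank and norm, so the conditional mean is $\mathrm{Tr}\,\mathbf R/\kappa N+O(1/M)$. Thus

$$\big[\gamma_n\Lambda+\pi\nu\Sigma^{(N)}-iE/2+o(1)\big]r_n=1, \tag{9}$$

with an error that tends to zero in probability, uniformly in $n$.

The ensemble is invariant under rotations of the last $N-M$ sites. In $r_N$ we may therefore replace $|N\rangle$ by a uniformly random unit vector on those sites. Its quadratic form again has variance $O(1/M)$, which gives $r_N=\pi\nu\Sigma^{(N)}+iE/2+o(1)$. Since $\gamma_N=0$, Eq. (9) yields $\Sigma^2=1$.

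As $\mathrm{Re}\,\mathrm{tr}\,R_\pm\ge0$, the scalar diagonal blocks are $\Sigma_j=\Lambda_j$. A doubled block at $y=0$ is a direct sum of two scalar ones, so by (5) it is $\Lambda_j+O(y)$. The spectrum of $W=\Lambda\Sigma$ is thus close to $1$.

The matrix $W+W^{-1}$ commutes with $\Lambda$ and $\Sigma$. At a channel site we can therefore invert (9):

$$r_a=\frac{\gamma_a\Lambda+\pi\nu\Sigma+iE/2}{\pi\nu\gamma_a(2g_a+W+W^{-1})}+o(1),\qquad \gamma_a[\Lambda,r_a]=\frac{W^2-1}{W^2+2g_aW+1}+o(1).$$

The $r_a$ are uniformly bounded by (6), so the errors vanish also on averaging over $a$. The partial trace of $\mathbf R^{-1}\mathbf R-\mathbf R\mathbf R^{-1}=0$ is the exact identity $[\Theta,\mathrm{Tr}\,\mathbf R]+\sum_a\gamma_a[\Lambda,r_a]=0$. Dividing it by $M$ completes the proof of (8).

We now solve (8). The function $J$ is analytic off the negative axis, with $J(1/k)=-J(k)$ and $2J'(1)=\Gamma$. A doubled block $\Sigma_j$ is traceless and $\det W_j=1$, so $J(W_j)$ is a nonzero multiple of $W_j-W_j^{-1}$. The $(2,1)$ entry of $[\Sigma_j,\Theta_j]$ vanishes, which forces the diagonal of $\Sigma_j$ to vanish. The $(1,1)$ entry then gives

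$$\Sigma_j=\begin{pmatrix}0&1/K\\K&0\end{pmatrix},\qquad W_j=\begin{pmatrix}K&0\\0&1/K\end{pmatrix},\qquad J(K)=yK. \tag{10}$$

There is exactly one root $K(y)$ near $1$. For equivalent channels and $y=1/q$, this is the cubic equation of [7]. We shall use two functions of $K$,

$$\lambda=\frac{2J(K)}{K-1},\qquad \mu=\frac{2(\Gamma-\lambda)}{K-1}. \tag{11}$$

The matrix $W$ is now upper triangular. Hence $J(W)_{mn}$ is the sum, over paths $m<k<\dots<l<n$, of $W_{mk}\cdots W_{ln}$ times the divided difference $J[W_{mm},W_{kk},\dots,W_{nn}]$. An off-diagonal block $Z=\Sigma_{ij}$ enters the $(i,j)$ blocks of the two equations (8) only through

$$\Sigma_iZ+Z\Sigma_j\qquad\text{and}\qquad 2J[W_i,W_j]\circ(\Lambda_iZ)+\Theta_iZ-Z\Theta_j, \tag{12}$$

where $\circ$ is the entrywise product. All other terms involve blocks nearer the diagonal. There are four cases.

- For two scalar blocks of the same kind, the first expression is $\pm2Z$.
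- For scalar blocks of opposite kinds, the second is $\pm(\Gamma+s+s')Z$.
- For a scalar and a doubled block, we use $2J[1,K]=\lambda$ and $2J[1,1/K]=K\lambda$. If $Z$ is a row, (12) contains $\pm Z_1+KZ_2$ and $\pm(\lambda+s)Z_1$. If $Z$ is a column, it contains $KZ_1\pm Z_2$ and $K\lambda Z_1\mp sZ_2$. Either way the denominator is $\lambda+s$.
- For two doubled blocks, with parameters $y,K$ and $y',K'$, (12) contains

$$\frac{Z_{21}}K+K'Z_{12},\qquad \frac{Z_{22}}K+\frac{Z_{11}}{K'},\qquad 2J[1/K,K']\,Z_{11},\qquad 2\big(J[K,K']-y\big)Z_{21}. \tag{13}$$

None of the denominators vanishes for small $y,y'$. By induction on $j-i$, the solution is unique and is meromorphic in $K,K'$ off the negative axis. Consequently $\Sigma^{(N)}$ converges to it in probability.

Only one chain has to be solved explicitly: retarded, doubled, advanced. Write $\Sigma_{12}=(\alpha_1,\alpha_2)$, $\Sigma_{23}=(\beta_1,\beta_2)^T$ and $\Sigma_{13}=-F$. The condition $\Sigma^2=1$ gives $\alpha_2=-\alpha_1/K$ and $\beta_1=\beta_2/K$. The second equation in (8) gives

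$$(\lambda+s)\alpha_1=K,\qquad(\lambda+s')\beta_2=-K,$$

$$(\Gamma+s+s')F=\alpha_1-\beta_2+(2\lambda-\Gamma-\mu)\,\alpha_1\beta_2/K.$$

The last term is $2J[1,K,1]\alpha_1\beta_2+2J[1,1/K,1]\alpha_2\beta_1$. Reading off $K$, $\alpha_1$ and $F$, we obtain

$$F_1\to K,\qquad F_{R_+(s)}\to\frac K{\lambda+s},\qquad F_{R_-(s')R_+(s)}\to\frac{K}{(\lambda+s)(\lambda+s')}\Big(1+\frac\mu{\Gamma+s+s'}\Big). \tag{14}$$

Next we continue these limits to the spectrum. With $\sigma_\pm=g\pm\sqrt{g^2-1}$, Eq. (10) becomes

$$y=-\frac1K+\overline{\Big(\frac{\sigma_+}{1+\sigma_+K}+\frac{\sigma_-}{1+\sigma_-K}\Big)}. \tag{15}$$

This is the Marchenko–Pastur equation for an $M\times2M$ matrix with column variances $\sigma_\pm$. By [15], for $\mathrm{Im}\,y>0$ it has a unique solution with $\mathrm{Im}\,K>0$. This solution extends continuously to the real axis and equals $\int w(p)\,dp/(p-y)$, where $w$ is a continuous probability density with compact support in $(0,\infty)$. It is positive at $y=0$, so $K(0)=1$, and it is the root found above. The density of proper delay times is $P(q)=q^{-2}w(1/q)$.

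Convergence in probability can be checked along subsequences. We may therefore assume that, almost surely, (5) holds eventually and our limits hold for countably many $X$ and a dense set of small $y,y'$. The $p_c$ are then bounded below by some $p_0>0$, which we take below the support of $w$. Traces such as (4) are analytic and locally uniformly bounded off $[p_0,\infty)$. By Vitali's theorem the limits persist throughout that domain.

From now on, for $q=1/p$ with $P(q)>0$, we write $K=K(p+i0)$ and

$$[\![\,F\,]\!]=\frac{F(K)-F(K^*)}{K-K^*},\qquad \rho=\frac2{|K-1|^2}-1. \tag{16}$$

Inside the bracket, $\lambda$ and $\mu$ are the functions (11) of $K$. From $J(K)=K/q$,

$$\lambda=\frac{2K}{q(K-1)},\qquad q[\![\lambda]\!]=-(1+\rho),\qquad q[\![K\lambda]\!]=1-\rho,\qquad K\mu=q\lambda(\Gamma-\lambda). \tag{17}$$

Partial fractions in (11) give $\mu=\overline{T\,[(K+\sigma_+)^{-1}+(K+\sigma_-)^{-1}]}$, so $\mathrm{Im}\,K\mu>0$. Since $\mathrm{Im}\,\lambda<0$, the last identity in (17) implies $\mathrm{Re}\,\lambda>\Gamma/2$. The denominators $\lambda+s$ and $\lambda^*+s$ thus never vanish on the spectrum.

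The elements $X_{cc}$ are bounded, so Stieltjes inversion of (4) gives the weak limit

$$\frac1M\sum_cX_{cc}\,\delta(p-p_c)\to x_X(p)\,w(p),\qquad x_X=[\![\,\lim F_X\,]\!]. \tag{18}$$

The function $x_X$ is bounded and is continuous on the open set $w>0$. We set it to zero elsewhere.

Equation (18) is an average over neighboring states. We now prove that it holds state by state, in the sense that

$$\frac1M\sum_c|X_{cc}-x_X(p_c)|^2\to0. \tag{19}$$

As in proofs of eigenstate thermalization [16], we use a two-point function,

$$F_{X,X'}(y,y')=M^{-1}\mathrm{tr}\,f(y)Xf(y')X'.$$

It comes from the corner of a chain made of a doubled block (number $1$), the blocks of $X$, a second doubled block (number $k$), and the blocks of $X'$. After $M\to\infty$, put $y=p+i\varepsilon$ and $y'=y^*$, where $w(p)>0$, and let $\varepsilon\to0$.

If the denominator $J[1/K,K^*]$ vanishes, then $J(K)+J(K^*)=2p\,\mathrm{Re}\,K=0$. Both $K$ and $J(K)$ are then imaginary, and the formula for $J$ forces $K=i$. We exclude this one possible value of $p$. The only small denominator left is

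$$J[K,K']-y=\frac{K'(y-y')}{K-K'},$$

and it arises only in the block $(1,k)$. By (13), that block is a regular matrix plus

$$\frac{U_X}{y-y'}\begin{pmatrix}0&-1/KK'\\1&0\end{pmatrix},$$

where the scalar $U_X$ is regular and does not depend on $X'$. The blocks $(1,j)$ with $j<k$, and all blocks outside the first block row, are regular.

The equations for the blocks $(1,j)$ with $j>k$ are linear in the first block row. The coefficients with which the blocks $(1,i)$, $i\ge k$, enter them involve only $K$ and the part of the chain from $k$ onward. These coefficients do not depend on $X$. Therefore

$$L(X,X')=\lim_{\varepsilon\to0}\,(y-y')\lim_{M\to\infty}F_{X,X'}$$

is a function of $X$ times a function of $X'$.

The factors are fixed by the identity $f(y)f(y')=[f(y)-f(y')]/(y-y')$. It gives $L(X,1)=L(1,X)=(K-K^*)x_X$ and $L(1,1)=K-K^*$. Since $x_{X^\dagger}=x_X^*$,

$$L(X,X^\dagger)=(K-K^*)\,|x_X|^2. \tag{20}$$

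At finite $M$, on the other hand,

$$\frac\varepsilon\pi\,\mathrm{Re}\!\int F_{X,X^\dagger}(p+i\varepsilon,p-i\varepsilon)\,dp=\frac1M\sum_{c,c'}\frac{4\varepsilon^2|X_{cc'}|^2}{4\varepsilon^2+(p_c-p_{c'})^2}\ge\frac1M\sum_c|X_{cc}|^2.$$

By the Cauchy–Schwarz inequality, $\varepsilon|F_{X,X^\dagger}|\le C\,\mathrm{Im}\,F_1(p+i\varepsilon)$. This majorant converges pointwise as $M\to\infty$ and then $\varepsilon\to0$, and it and both its limits have integral $\pi C$. Generalized dominated convergence and (20) give

$$\limsup\frac1M\sum_c|X_{cc}|^2\le\int|x_X|^2w\,dp.$$

By (18), both $M^{-1}\sum_cX_{cc}\,x_X^*(p_c)$ and $M^{-1}\sum_c|x_X(p_c)|^2$ tend to this same integral. Expanding the square proves (19).

Returning to the time domain, we arrive at the main result.

**Theorem.** *Let $H$ be Gaussian orthogonal or unitary, let $M\to\infty$ and $M/N\to0$, and let $E$ and the couplings be as specified above. For every $\delta>0$, with probability tending to one, all but at most $\delta M$ of the proper delay states have $P(q_c)>0$ and satisfy*

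$$\sup_{t,t'\ge0}|\Phi_c(t,t')-\Phi(q_c;t,t')|<\delta,$$

*where*

$$\Phi(q;t,t')=\Big[\!\!\Big[\,Ke^{-\lambda(t+t')}\Big(1+\mu\int_0^{\min(t,t')}e^{(2\lambda-\Gamma)\tau}d\tau\Big)\Big]\!\!\Big]. \tag{21}$$

*Here $K$ is the root of $J(K)=K/q$ in the upper half-plane, and $\lambda$, $\mu$ and the bracket are defined in (11) and (16).*

*Proof.* The double Laplace transform of $\Phi_c$ is $X_{cc}$ with $X=R_-(s')R_+(s)$. By (14), that of (21) is $x_X$. To invert the transforms we need equicontinuity.

The vector $\chi=\sqrt{q_c}\,[\psi_c-\psi_c(t)]$ obeys $\dot\chi=-D\chi-i\kappa^{-1/2}Vu_c$, and $D+D^\dagger=VV^\dagger/\kappa$. Hence $d\|\chi\|^2/dt\le-m^2+2m\le1$, where $m=\kappa^{-1/2}\|V^\dagger\chi\|$. As $e^{-Dt}$ is a contraction,

$$\|\psi_c(t+\tau)-\psi_c(t)\|^2\le\tau/q_c.$$

Suppose that more than $\delta M$ states violate the assertion along a subsequence. By (18) and (19), we can choose one of them for each $M$ so that, along a further subsequence, $q_c\to q$ with $P(q)>0$ and the Laplace transforms converge for all integers $s,s'\ge1$. By the Arzelà–Ascoli theorem and the uniqueness of Laplace transforms, $\Phi_c\to\Phi(q;\cdot,\cdot)$ locally uniformly.

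The norm $\|\psi_c(t)\|$ is nonincreasing, and $|\Phi_c(t,t')|\le\|\psi_c(t)\|\,\|\psi_c(t')\|$. Also, since $\mathrm{Re}\,\lambda>\Gamma/2$, the function (21) tends to zero as $t+t'\to\infty$, locally uniformly in $q$. So the convergence is uniform in $t$ and $t'$, a contradiction. ∎

The bandwidth follows from the same formulas. Keep the incident wave $u_c$ fixed, detune the energy, and compare the outgoing waves through $C_c(\omega)=u_c^\dagger S^\dagger(E)S(E+\kappa\omega)u_c$. The modulus of this overlap is the analog of the correlation measured in [3]. Put $s=-i\omega$. The identity $S^\dagger(E)S(z)=1+i(z-E)\,b^\dagger G(z)V$ gives

$$C_c=1-sq_c\langle\psi_c|1-sR_+(s)|\psi_c\rangle.$$

By (14) and (19), for each fixed $\omega$ and all but a vanishing fraction of the states, this approaches $1-sq[\![K\lambda/(\lambda+s)]\!]$ at $q=q_c$. With (17), the limit is

$$C(q;\omega)=\frac{|\lambda|^2+(2\,\mathrm{Re}\,\lambda-q|\lambda|^2)\,s+\rho s^2}{(s+\lambda)(s+\lambda^*)}. \tag{22}$$

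Of the order of $M$ resonances overlap at the energy $E$, yet the response has only two poles, at $\omega=-i\lambda$ and $\omega=-i\lambda^*$. Using $2(1+\rho)=|q\lambda-2|^2$, we find the fidelity of the outgoing pattern:

$$|C(q;\omega)|^2=1-\frac{(1-\rho^2)\,\omega^4}{|\omega^2+\lambda^2|^2}. \tag{23}$$

The absence of an $\omega^2$ term is the defining property of principal modes [2], and (23) supplies the whole curve. It also shows that $|\rho|\le1$, and that $\rho^2$ is the fidelity left at large detuning.

The mean time of the limiting decay law is just as simple. Integrating (21) and using (17),

$$\theta(q)=\int_0^\infty\Phi(q;t,t)\,dt=\Big[\!\!\Big[\frac K{2\lambda}\Big(1+\frac\mu\Gamma\Big)\Big]\!\!\Big]=\frac q4+\frac{1+\rho}{2\Gamma}. \tag{24}$$

We turn to equivalent channels, for which $\Gamma=T$. In the variables $\zeta=q\lambda$ and $\xi=\Gamma q$, Eq. (10) becomes an equation for the poles themselves:

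$$(\zeta-2)(\zeta^2-\xi\zeta+\xi)+T\zeta=0. \tag{25}$$

At ideal coupling, $T=1$, the complex roots satisfy $\zeta^2-(1+q)\zeta+2q=0$, with $3-\sqrt8<q<3+\sqrt8$. Then $\rho=0$ and

$$C=\frac{2+(1-q)s}{2+(1+q)s+qs^2},\qquad |C|^{-2}=1+\frac{q^2\omega^4}{4+(1-q)^2\omega^2},\qquad\theta=\frac{q+2}4. \tag{26}$$

A state with the mean delay $q=1$ acts as a second-order Butterworth filter. From the fastest states to the slowest, the delay grows by a factor of about 34. The decay time grows only from $0.54$ to $1.96$, and the detuning at half fidelity falls from $5.30$ to $0.91$.

For weak coupling, let $T\to0$ in the limiting formulas at fixed $\xi\in(0,4)$. The complex roots of (25) tend to those of $\zeta^2-\xi\zeta+\xi$, so that

$$2\,\mathrm{Re}\,\lambda\simeq\Gamma,\qquad q\simeq\frac{\Gamma}{(\mathrm{Im}\,\lambda)^2+\Gamma^2/4},\qquad\rho\to1-\frac\xi2. \tag{27}$$

The poles are those of two Breit–Wigner resonances of width $\Gamma$, placed symmetrically about $E$ at the distance that produces the delay $q$. Moreover, (25) gives $(\mu-2\lambda+\Gamma)/\Gamma=K/q\to0$. Hence $\Phi(q;t,t)\to e^{-\Gamma t}$ at fixed $\Gamma t$, and by (24) $\Gamma\theta\to1$.

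All these states therefore decay at the same rate, whatever their delay. They differ in how much of the wave they bring inside. The splitting $q=T\tau$ suggested in [7], with $T$ a penetration probability and $\tau$ a time of stay, does not hold state by state in this regime.

The long-delay edge of the spectrum deserves separate attention. As $q$ approaches it at fixed $T$, the roots $K$ and $K^*$ merge at the positive stationary point $K_+$ of $J(K)/K$:

$$K_+^4-4K_+^2-4gK_+-1=0. \tag{28}$$

There $\lambda$ is real, so (23) gives $|C|^2\ge\rho_+^2$ for every $\omega$, where $\rho_+=2/(K_+-1)^2-1$. The root $K_+$ increases with $g$, and $\rho_+^2>1/2$ once $K_+>1+\sqrt{4+\sqrt8}$. This happens for all $T\le0.219$. For such couplings the limiting fidelity at the edge never falls to one half. As $T\to0$ we have $K_+\simeq(4g)^{1/3}$, and

$$1-\rho_+^2\simeq T^{2/3},\qquad C\simeq\frac{\Gamma/2+i\omega}{\Gamma/2-i\omega}. \tag{29}$$

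At this edge, a weakly coupled system with strongly overlapping resonances responds like one isolated resonance, and its outgoing pattern hardly depends on the detuning.

In conclusion, we have found the decay law and the frequency response of proper delay states in the many-channel limit of the orthogonal and unitary ensembles, for arbitrary channel strengths bounded away from zero. Both are fixed by the delay time, through the same complex root that gives its density. The theorem allows a vanishing fraction of exceptional states. It therefore describes the states in any fixed window near an edge, but makes no claim about the single slowest state, or about couplings that vanish as $M$ grows.

---

[1] E. P. Wigner, Phys. Rev. **98**, 145 (1955); F. T. Smith, Phys. Rev. **118**, 349 (1960).

[2] S. Fan and J. M. Kahn, Opt. Lett. **30**, 135 (2005); J. Carpenter, B. J. Eggleton, and J. Schröder, Nat. Photonics **9**, 751 (2015).

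[3] W. Xiong, P. Ambichl, Y. Bromberg, B. Redding, S. Rotter, and H. Cao, Phys. Rev. Lett. **117**, 053901 (2016); Opt. Express **25**, 2709 (2017), arXiv:1609.02516.

[4] M. Durand, S. M. Popoff, R. Carminati, and A. Goetschy, Phys. Rev. Lett. **123**, 243901 (2019).

[5] V. V. Sokolov and V. Zelevinsky, Phys. Rev. C **56**, 311 (1997).

[6] P. W. Brouwer, K. M. Frahm, and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997).

[7] H.-J. Sommers, D. V. Savin, and V. V. Sokolov, Phys. Rev. Lett. **87**, 094101 (2001).

[8] A. Grabsch, D. V. Savin, and C. Texier, J. Phys. A **51**, 404001 (2018).

[9] I. F. Araujo, arXiv:2610.04170.

[10] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[11] D. V. Savin and V. V. Sokolov, Phys. Rev. E **56**, R4911 (1997).

[12] P. Bourgade, K. Mody, and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[13] R. Vershynin, arXiv:1011.3027; Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).

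[14] N. Lehmann, D. Saher, V. V. Sokolov, and H.-J. Sommers, Nucl. Phys. A **582**, 223 (1995); Yu. V. Nazarov, Superlattices Microstruct. **25**, 1221 (1999).

[15] V. A. Marchenko and L. A. Pastur, Math. USSR Sb. **1**, 457 (1967); J. W. Silverstein and S.-I. Choi, J. Multivariate Anal. **54**, 295 (1995).

[16] G. Cipolloni, L. Erdős, and D. Schröder, Commun. Math. Phys. **388**, 1005 (2021).
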